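\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\hW}{\widehat{\mathcal{W}}}
\newcommand{\hV}{\widehat{\mathcal{V}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Statistical and Computational Breakdown Points\\ of Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
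\maketitle

\begin{abstract}
In this paper, we determine how much adversarial contamination the recovery of a principal subspace can tolerate in high dimension. The data are centered and elliptical, with unknown scatter matrix and arbitrary tails. We show that the optimal breakdown point for the loss of $k$ of the $d$ principal directions, over randomized estimators, is the total variation distance between $N(0,I_k)$ and $N(0,\Gamma)$. Here $\Gamma$ holds the $k$ smallest ratios $\lambda_j/\lambda_{d+1}$ with $j\le d$. The cases $k=1$ and $k=d$ correspond to the weak and strong breakdown of Han, Kim and Jung. For efficient estimators, we find an infinite sequence of smaller thresholds $\epsilon_\ell$, each given by a winsorized moment problem. A polynomial-time estimator tolerates every contamination level below $\epsilon_\ell$ once $n/p^{\ell}\to\infty$. Statistical query and low-degree lower bounds hold at every level above $\epsilon_\ell$ when $n\le p^{\ell+1-\kappa}$, for any $\kappa>0$. The same thresholds describe the variance that a reduction to bounded dimension must leave unexplained. The estimator winsorizes polynomial scores of the observations, rather than the observations themselves.
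\end{abstract}

\section{INTRODUCTION}

Winsorization is one of the simplest ways to protect Principal Component Analysis (PCA) from outliers. Winsorized PCA (WPCA) moves each observation into a ball of radius $r$ before computing eigenvectors. Its limit as $r\to0$ is the Spherical PCA (SPCA) of \citet{locantore}. To assess these methods, \citet{han24} defined a breakdown point for subspace-valued statistics, and \citet{han25} distinguished two kinds of breakdown. Under weak breakdown the estimate becomes orthogonal to one direction of the target subspace. Under strong breakdown it becomes orthogonal to all of them. For WPCA, \citet{han25} bounded both breakdown points from below by winsorized eigenvalue gaps divided by $r^2$. With $p$ variables and eigenvalues of constant order, these bounds are of order at most $1/p$. Their work thus raises two questions. How large can the two breakdown points be? Can the largest values be reached by a method that is efficient to compute?

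Several estimators are known to tolerate a constant fraction $\epsilon$ of outliers. The method of \citet{xu} has a breakdown point that approaches $1/2$ as the signal grows. For subgaussian data and small $\epsilon$, efficient filters capture a fraction $1-O(\epsilon\log(1/\epsilon))$ of the optimal variance \citep{jlt,dkpp,jklppt}. For elliptical data and small $\epsilon$, the scatter matrix can be estimated by matrix depth \citep{cgr} and in polynomial time \citep{novikov}. When outliers form a majority, list-decoding methods recover a subspace that contains the inliers \citep{ry}, or a coarse approximation of a Gaussian covariance \citep{ik,dklpp}. For the mean, efficient estimation is possible up to the optimal breakdown point \citep{css}. To our knowledge, none of these results locates the contamination level at which a principal subspace with a given spectrum is lost. We locate this level, with and without computational constraints.

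\textbf{Optimal Weak and Strong Breakdown Points.}
We define breakdown of order $k$, which runs from weak ($k=1$) to strong ($k=d$) breakdown. Theorem~\ref{thm:bp} identifies its optimal value as a total variation distance between two $k$-dimensional Gaussian laws. This value is free of $p$, can exceed $1/2$, and is approached as soon as $n/p\to\infty$. In the same limit, WPCA has breakdown point zero for every radius.

\textbf{Breakdown Points of Efficient Estimators.}
For each integer $\ell\ge1$, we give a polynomial-time estimator that works up to a threshold $\epsilon_\ell$ when $n/p^\ell\to\infty$ (Theorem~\ref{thm:upper}). It needs no moment assumption and no bound on the condition number, and the trailing eigenvalues may be unequal and unknown. Theorem~\ref{thm:lower} gives statistical query and low-degree lower bounds at the same threshold, for sample sizes almost up to $p^{\ell+1}$. The thresholds increase to the statistical one and never reach it.

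\textbf{Accuracy at Every Contamination Level.}
The same theorems characterize the spectrum that remains outside an estimated subspace of bounded dimension. For each $\epsilon\in(0,1)$, they give in explicit form the best approximation factor in spectral norm, both for unrestricted estimators and for efficient estimators with subquadratic sample size (Section~\ref{sec:factor}).

Our proofs use several existing ideas. Deleting observations with large scores is the filtering principle of \citet{dkklms}. Reducing dimension through the heavy directions of low-degree moment tensors follows \citet{dks18}. Lemma~\ref{lem:reduce} adapts the SIFT procedure of \citet{sift} to an unknown scale, and Lemma~\ref{lem:unif}(d) is close to a result of \citet{csv}. Bounding breakdown by a total variation distance is classical \citep{hs}. The computational lower bounds use the hidden-subspace construction of \citet{dks17} and the moment argument of \citet{bbhls}. The new ingredient is a filter driven by winsorized polynomial scores. Its guarantee is the exact dual of the moment-matching problem in the lower bound, and it loses nothing when the scatter matrix and the radial law are unknown.

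\section{SCORE-WINSORIZED PCA}\label{sec:method}

\subsection{Model and Thresholds}

The rows of $X_0\in\Rb^{n\times p}$ are independent copies of
\[
x=\varrho\,\Sigma^{1/2}z/\|z\|,\qquad z\sim N(0,I_p),
\]
where $\varrho>0$ is independent of $z$. The scatter matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$, and $\Vc_j$ is the span of its first $j$ eigenvectors. An adversary who knows the distribution and $X_0$ replaces at most $\epsilon n$ rows by arbitrary vectors, and we observe the result $X_\epsilon$. The remaining rows are called \emph{clean}. We write $\Pi_{\Wc}$ for the projection onto $\Wc$, and $\Pi_{\Wc}^\perp=I-\Pi_{\Wc}$.

Fix $1\le k\le d$ and $\Gamma=\diag(\gamma_1,\dots,\gamma_k)$ with $\gamma_1\ge\dots\ge\gamma_k>1$. Let $\zeta\sim N(0,I_k)$.

\begin{defn}
For an integer $\ell\ge1$, let
\begin{equation}\label{eq:eps}
\epsilon_\ell(\Gamma)=\sup_f\Big\{E[f(\Gamma^{1/2}\zeta)\wedge1]-E f(\zeta)\Big\},
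\end{equation}
where $f$ ranges over the nonnegative polynomials of degree at most $2\ell$ on $\Rb^k$. Let $\epsilon_\infty(\Gamma)=\TV(N(0,\Gamma),N(0,I_k))$.
\end{defn}

For $f(\zeta)=\|\zeta\|^2/r^2$, the expression in \eqref{eq:eps} is a winsorized signal variance minus the noise variance, divided by $r^2$. This resembles the bound of \citet{han25}, except that the radius now acts on $k$ coordinates instead of $p$.

\begin{prop}\label{prop:eps}
\begin{enumerate}
\item[(a)] For $\ell<\infty$, $\epsilon_\ell(\Gamma)=\inf_Q\TV(Q,N(0,\Gamma))$. The infimum is over laws with a bounded, compactly supported density whose moments of degree at most $2\ell+1$ equal those of $N(0,I_k)$.
\item[(b)] We have $0<\epsilon_\ell(\Gamma)<\epsilon_\infty(\Gamma)$ for every finite $\ell$, and $\epsilon_\ell(\Gamma)\uparrow\epsilon_\infty(\Gamma)$.
\item[(c)] Let $\Psi_k$ be the $\chi^2_k$ distribution function, and let $q=k\log\rho/(\rho-1)$. Then
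\[
\epsilon_1(\rho I_k)=1-\Psi_k\big(\Psi_{k+2}^{-1}(1/\rho)\big),\qquad
\epsilon_\infty(\rho I_k)=\Psi_k(\rho q)-\Psi_k(q).
\]
\end{enumerate}
\end{prop}

\subsection{The Estimator}\label{sec:alg}

Fix $\ell\in\{1,2,\dots,\infty\}$ and $\epsilon<\epsilon_\ell(\Gamma)$, and put $\alpha=1-\epsilon$. Choose a function $f\ge0$ and numbers $\nu,\delta>0$ such that $\Gamma_0:=(1+\nu)^{-2}\Gamma\succ I$ and
\begin{equation}\label{eq:margin}
E[f(\Gamma_0^{1/2}\zeta)\wedge1]\ge b+\epsilon+6\delta,\qquad b:=Ef(\zeta).
\end{equation}
By continuity, this is possible with $f$ of the following form. For $\ell<\infty$, it is an even polynomial of degree at most $2\ell$, since symmetrizing does not decrease the concave objective in \eqref{eq:eps}. For $\ell=1$, we may also drop its constant term. For $\ell=\infty$, we take $f(\zeta)=\phi(\zeta'(I-\Gamma^{-1})\zeta)$, where $\phi$ rises linearly from $0$ to $1$ on a short interval and is constant on either side. This approximates the indicator of the set that attains the total variation distance.

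For a symmetric matrix $S$, define symmetric Hermite tensors $H_q(y;S)$ by
\begin{equation}\label{eq:gen}
\sum_{q\ge0}\frac{1}{q!}\ip{H_q(y;S)}{v^{\otimes q}}=\exp(v'y-v'Sv/2).
\end{equation}
For a symmetric tensor $B$ of order $2s$, let $\|B\|_*$ be the nuclear norm of its unfolding as a square matrix. For $\ell<\infty$, expand $f(\zeta)=b+\sum_{s=1}^\ell\ip{F_s}{H_{2s}(\zeta;I)}$ with symmetric $F_s$. For $\ell=\infty$, only $s=1$ is used, and we put $F_1=I_k$. Let $\Lambda=\max_s\|F_s\|_*$.

A \emph{probe at scale $t>0$} consists of symmetric tensors $B_s$ of order $2s$ on $\Rb^p$ and a score function $\tau$, as follows:
\[
\begin{array}{lll}
\ell=1: & B_1\succeq0,\ \tr B_1\le b, & \tau(y)=t\,y'B_1y;\\[3pt]
2\le\ell<\infty: & \|B_s\|_*\le\Lambda\ \text{ for } s\le\ell, & \tau(y)=b+\sum_s t^s\ip{B_s}{H_{2s}(y;S)};\\[3pt]
\ell=\infty: & B_1=UU',\ U\in\Rb^{p\times k},\ \|U\|\le1, & \tau(y)=f(\sqrt t\,U'y).
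\end{array}
\]
In all three cases $\|B_s\|_*\le\Lambda$. The matrix $S$ comes from Step 3 below. The constants $L$, $m$ and $D_0$ depend only on $(d,\Gamma,\epsilon,\ell)$ and are fixed in Section~\ref{sec:proofupper}. Normalizing the zero vector gives zero. The estimator $\hW$ is the span of all vectors stored in the following steps.

\begin{enumerate}
\item Apply the procedure of Lemma~\ref{lem:reduce}, with $d_0=d$, to the normalized rows of $X_\epsilon$. Store the resulting subspace $\Wc_1$. Let $y_i$ be the normalized projection of the $i$th row onto $\Wc_1^\perp$.

\item Store the $D_0$ leading eigenvectors of $\frac1n\sum_i y_iy_i'$. This is SPCA. (If $p\le D_0$, return $\Rb^p$.)

\item This step is used only if $2\le\ell<\infty$. Apply Lemma~\ref{lem:reduce}, with $d_0=1$, to the symmetric matrices $y_iy_i'$, and project them onto the resulting subspace. While at least $\alpha n/2$ projected points remain, find the smallest ball that is centered at one of them and contains at least $\alpha n/2$ of them. Record its center $S$ as a \emph{candidate} and discard the points in it. Store the $D_0$ leading eigenvectors of each candidate.

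\item Run the following loop, once for each candidate if Step 3 was used. Start with $\Ic=\{1,\dots,n\}$ and an empty batch of probes.
\begin{enumerate}
\item[(i)] For each scale $t=(1+\nu)^j\le Lp$ with integer $j\ge-2$, maximize the winsorized mean score
\begin{equation}\label{eq:obj}
\frac1n\sum_{i\in\Ic}\big(\tau(y_i)\wedge1\big)
\end{equation}
to within $\delta$. The maximum is over probes with $\ip{B_s}{\tilde B_s}\le1/m$ for all $s$ and all probes $\tilde B$ in the batch.
\item[(ii)] If no value found reaches $b+2\delta$, stop. Otherwise, add to the batch the successful probe of smallest scale. For each $s$, unfold its $B_s$ as a $p\times p^{2s-1}$ matrix, and store the left singular vectors with singular value above $1/(m\sqrt k\Lambda)$.
\item[(iii)] If the batch has $m$ probes, let $\bar\tau$ be their average score. Delete from $\Ic$ every $i$ with $\bar\tau(y_i)>b+\delta$, and empty the batch. In either case, return to (i).
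\end{enumerate}
\end{enumerate}

The idea is as follows. As long as a signal of strength $\Gamma$ is missing from $\hW$, it supplies a successful probe. The average of $m$ nearly orthogonal probes exceeds $b+\delta$ on very few clean rows, so each deletion removes mostly outliers. Since the scores are winsorized, each deletion also removes at least $\delta n$ rows. Hence the signal cannot stay missing for more than a bounded number of rounds.

For $\ell<\infty$, problem \eqref{eq:obj} is a semidefinite program of size polynomial in $n$ and $p^\ell$. We measure running time in real arithmetic and count an eigendecomposition as a polynomial-time operation.

\section{ACCURACY OF SCORE-WINSORIZED PCA}\label{sec:acc}

Throughout, $d$, $\Gamma$, $\epsilon$ and $\ell$ are fixed. Let $\bar\ell=\ell$ for finite $\ell$, and $\bar\ell=1$ for $\ell=\infty$. All proofs are in the supplementary material.

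\subsection{Residual Spectrum and Principal Angles}

Our main theorem bounds the part of $\Sigma$ that $\hW$ fails to capture. It does not assume an eigenvalue gap.

\begin{thm}\label{thm:upper}
Let $\ell\in\{1,2,\dots,\infty\}$ and $\epsilon<\epsilon_\ell(\Gamma)$. The estimator $\hW$ is deterministic, its dimension is at most a constant $D=D(d,\Gamma,\epsilon,\ell)$, and it runs in polynomial time if $\ell<\infty$. If $n/p^{\bar\ell}\to\infty$, then with probability tending to one, for every $X_\epsilon$,
\begin{equation}\label{eq:main}
\lambda_j\big(\Pi_{\hW}^\perp\Sigma\,\Pi_{\hW}^\perp\big)<\gamma_j\lambda_{d+1}\quad\text{for at least one } j\le k.
\end{equation}
The convergence is uniform over $\Sigma$ and the law of $\varrho$.
\end{thm}

For a subspace $\Wc$ of dimension at least $d$, let $\theta_1\le\dots\le\theta_d$ be its principal angles with $\Vc_d$. Their cosines are the singular values of $\Pi_{\Wc}$ restricted to $\Vc_d$.

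\begin{cor}\label{cor:angle}
Let $\eta\in(0,1)$, and suppose that $\eta\lambda_{d-k+j}\ge\gamma_j\lambda_{d+1}$ for $j=1,\dots,k$. Then \eqref{eq:main} implies $\sin^2\theta_{d-k+1}(\Vc_d,\hW)<\eta$.
\end{cor}

\subsection{Matching Lower Bounds}\label{sec:lower}

Let $U\in\Rb^{p\times k}$ be a uniformly random orthonormal frame in the last $p-d+k$ coordinates, and put
\[
\Sigma_U=\diag(\gamma_1I_{d-k},\,I_{p-d+k})+U(\Gamma-I)U'.
\]
Given a law $Q$ on $\Rb^k$, let $P_U$ be the law of $x\sim N(0,\Sigma_U)$ after its coordinates $U'x$ are replaced by an independent draw from $Q$. For $Q=N(0,I_k)$ this law does not depend on $U$, and we call it $P_0$. Suppose that $\TV(Q,N(0,\Gamma))<\epsilon$. Then maximal coupling lets the adversary turn a sample from $N(0,\Sigma_U)$ into a sample from $P_U$, within budget with probability tending to one.

A \emph{statistical query} (SQ) algorithm with sample size $n$ accesses a law only by asking for means $\mu$ of $[0,1]$-valued functions. An oracle answers with an arbitrary error of at most $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ \citep{feldman}.

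\begin{thm}\label{thm:lower}
Let $n,p\to\infty$, and consider estimators $\Wc$ of dimension $o(p)$.
\begin{enumerate}
\item[(a)] If $\epsilon>\epsilon_\infty(\Gamma)$, there is an adversary against which every estimator has $E\|\Pi_{\Wc}U\|_F^2\to0$.
\item[(b)] Let $\ell<\infty$, $\epsilon>\epsilon_\ell(\Gamma)$, and $n\le p^{\ell+1-\kappa}$ for a fixed $\kappa>0$. Let $J$ be the largest even integer not exceeding $p^{\kappa/(2\ell+2)}$. There is a law $Q$ with $\TV(Q,N(0,\Gamma))<\epsilon$ and the following two properties.
\begin{enumerate}
\item[(i)] For every SQ algorithm making at most $e^J$ queries to $P_U$, there is a valid oracle under which $E\|\Pi_{\Wc}U\|_F^2\to0$.
\item[(ii)] Uniformly over polynomials $h$ of degree at most $J$ in the $n$ observations,
\[
\big|E_UE_{P_U^{\otimes n}}h-E_{P_0^{\otimes n}}h\big|\le o(1)\sqrt{\mathrm{Var}_{P_0^{\otimes n}}h}.
\]
\end{enumerate}
\end{enumerate}
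\end{thm}

If $\|\Pi_{\Wc}U\|\to0$, the $j$th residual eigenvalue is at least $\gamma_j-o(1)$ for every $j\le k$, while $\lambda_{d+1}=1$. So the threshold in Theorem~\ref{thm:upper} cannot be raised, by any estimator when $\ell=\infty$, or by an efficient SQ algorithm when $\ell<\infty$. Part (b) concerns restricted models of computation. For general polynomial-time algorithms it is only evidence of hardness, and low-degree predictions can fail \citep{jia}.

\subsection{The Optimal Approximation Factor}\label{sec:factor}

For $k=1$ and $\Gamma=\rho$, statement \eqref{eq:main} reads $\|\Pi_{\hW}^\perp\Sigma\Pi_{\hW}^\perp\|<\rho\lambda_{d+1}$. The residual variance is then within a factor $\rho$ of that of the true $d$-dimensional PC subspace. The two formulas in Proposition~\ref{prop:eps}(c) increase strictly from $0$ to $1$ as functions of $\rho$. Their inverses therefore give the infimum of the attainable factors for each $\epsilon\in(0,1)$.

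When $n/p\to\infty$ and $n\le p^{2-\kappa}$, the factor for efficient estimators, in the sense of Theorems~\ref{thm:upper} and \ref{thm:lower}(b), is
\[
\rho_1(\epsilon)=\frac{1}{\Psi_3(\Psi_1^{-1}(1-\epsilon))}.
\]
As $\epsilon\to0$, this is $1+(2+o(1))\epsilon\log(1/\epsilon)$. The factor for unrestricted estimators is $1+(\sqrt{2\pi e}+o(1))\epsilon$.

\section{ROBUSTNESS OF SUBSPACE RECOVERY}\label{sec:rob}

\subsection{Breakdown of Order $k$}

Weak breakdown means $\theta_d=\pi/2$, and strong breakdown means $\theta_1=\pi/2$ \citep{han25}. More generally, $k$ directions are lost when $\theta_{d-k+1}=\pi/2$. Let $\mathcal C(\Gamma)$ be the class of centered elliptical laws with $\lambda_{d-k+j}\ge\gamma_j\lambda_{d+1}$ for $j=1,\dots,k$.

\begin{defn}\label{def:bp}
Let $n=n_p$, and let $\hV$ be a possibly randomized estimator whose values are $d$-dimensional subspaces. Its breakdown point of order $k$ is
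\[
\bp_k(\hV)=\inf\Big\{\epsilon:\ \liminf_{p\to\infty}\ \inf\ E\cos\theta_{d-k+1}\big(\Vc_d,\hV(X_\epsilon)\big)=0\Big\}.
\]
The inner infimum is over $\mathcal C(\Gamma)$ and over all adversaries. The adversary sees the sample, but not the random choices of the estimator.
\end{defn}

This is a high-dimensional, minimax version of the finite-sample definition of \citet{han25}. We compare with $\Vc_d$ instead of $\hV(X_0)$ because we optimize over estimators, and a constant estimator would otherwise never break down.

\subsection{Optimal Breakdown Points}

\begin{thm}\label{thm:bp}
Assume that $n/p\to\infty$.
\begin{enumerate}
\item[(a)] The supremum of $\bp_k(\hV)$ over all estimators is $\TV(N(0,\Gamma),N(0,I_k))$.
\item[(b)] If $n/p^\ell\to\infty$, the supremum over polynomial-time estimators is at least $\epsilon_\ell(\Gamma)$. If $n\le p^{\ell+1-\kappa}$, every SQ algorithm as in Theorem~\ref{thm:lower}(b) suffers breakdown of order $k$ at each $\epsilon>\epsilon_\ell(\Gamma)$.
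\item[(c)] WPCA has $\bp_k=0$ for every sequence of radii $r=r_p>0$.
\end{enumerate}
\end{thm}

The estimators in (a) and (b) return a uniformly random $d$-dimensional subspace of $\hW$. This is their only use of randomness.

\begin{table}[t]
\centering
\begin{tabular}{rcccccc}
\toprule
&\multicolumn{2}{c}{$k=1$}&\multicolumn{2}{c}{$k=2$}&\multicolumn{2}{c}{$k\to\infty$}\\
$\rho$&$\epsilon_1$&$\epsilon_\infty$&$\epsilon_1$&$\epsilon_\infty$&$\epsilon_1$&$\epsilon_\infty$\\
\midrule
2&0.124&0.166&0.187&0.250&0.50&1\\
4&0.271&0.323&0.382&0.472&0.75&1\\
10&0.445&0.503&0.588&0.697&0.90&1\\
100&0.735&0.798&0.862&0.945&0.99&1\\
\bottomrule
\end{tabular}
\caption{Breakdown points for $\Gamma=\rho I_k$, from Proposition~\ref{prop:eps}(c).}\label{tab}
\end{table}

Table~\ref{tab} shows that the optimal breakdown point can exceed $1/2$. A majority of outliers can imitate several rival subspaces, but one estimate can avoid being orthogonal to any of a bounded number of rivals. The table also shows that computation can matter greatly for strong breakdown. As $k=d$ grows, the statistical breakdown point tends to $1$ for every $\rho>1$, whereas $\epsilon_1(\rho I_k)$ tends to $1-1/\rho$. Finally, Proposition~\ref{prop:eps}(b) implies that no fixed polynomial sample size closes the gap for efficient SQ algorithms.

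\section{CONCLUSION}

We have determined the optimal weak, strong and intermediate breakdown points of subspace recovery for centered elliptical data in high dimension. For efficient estimators, each of these values is replaced by a sequence of thresholds indexed by the exponent of the sample size. Winsorization attains all of them, provided that it is applied to suitable scores.

Three limitations remain. We have not optimized the dimension $D$, which is large, so the overlap guaranteed for the $d$-dimensional estimator is a small constant. The center is assumed known, as in \citet{han25}. Finally, we have not determined the optimal breakdown point among estimators that are both deterministic and exactly $d$-dimensional.

\clearpage
\appendix
\section{SUPPLEMENTARY MATERIAL}

\subsection{Technical details in Section~\ref{sec:method}}

\subsubsection{Proof of Proposition~\ref{prop:eps}}

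\begin{proof}
(a) For admissible $Q$ and $f$,
\[
E[f(\Gamma^{1/2}\zeta)\wedge1]\le\int (f\wedge1)\,dQ+\TV(Q,N(0,\Gamma))\le Ef(\zeta)+\TV(Q,N(0,\Gamma)).
\]
So $\epsilon_\ell$ is at most the infimum.

For the converse, let $\mathcal A$ be the cone of bounded, compactly supported functions $a\ge0$ on $\Rb^k$. Let $\mu(a)$ be the vector of moments of $a$ of degrees $0,\dots,2\ell$, and let $\mu_0$ be that of $N(0,I_k)$. Then $\mu_0$ is interior to the convex cone $\mu(\mathcal A)$. Otherwise, a separating hyperplane would give a nonzero polynomial $f\ge0$ with $Ef(\zeta)\le0$.

Let $\varphi$ be the density of $N(0,\Gamma)$. The function $h(\mu)=\sup\{\int a\wedge\varphi:\mu(a)=\mu\}$ is concave and bounded on $\mu(\mathcal A)$, so it has a supergradient at $\mu_0$. That is, some polynomial $f$ of degree at most $2\ell$ satisfies
\[
\int a\wedge\varphi\le h(\mu_0)+\int fa-Ef(\zeta)\qquad\text{for all } a\in\mathcal A.
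\]
Multiplying $a$ by large constants shows that $f\ge0$. Taking $a=\varphi1\{f<1\}$ on increasing balls gives
\[
h(\mu_0)\ge E\big(1-f(\Gamma^{1/2}\zeta)\big)_++Ef(\zeta)\ge1-\epsilon_\ell .
\]
Any $a$ with $\mu(a)=\mu_0$ is a probability density, at total variation distance $1-\int a\wedge\varphi$ from $\varphi$. Replacing it by $(a(x)+a(-x))/2$ does not increase this distance, and also matches the moments of degree $2\ell+1$.

(b) The choice $f=c\|\zeta\|^2$ with small $c$ shows that $\epsilon_1>0$. The supremum in \eqref{eq:eps} may be restricted to the compact set $\{f\ge0:Ef(\zeta)\le1\}$, so it is attained. Its value is at most $E[f(\Gamma^{1/2}\zeta)\wedge1]-E[f(\zeta)\wedge1]\le\epsilon_\infty$. Equality would force $f=0$ near the origin, where the standard normal density exceeds $\varphi$. This is impossible for a nonzero polynomial.

Next choose admissible laws $Q_\ell$ with $\TV(Q_\ell,N(0,\Gamma))\le\epsilon_\ell+1/\ell$. They converge weakly to $N(0,I_k)$ by the method of moments. Since total variation is weakly lower semicontinuous, $\lim_\ell\epsilon_\ell\ge\epsilon_\infty$.

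(c) For $\ell=1$, averaging $f$ over orthogonal maps and dropping its constant term do not decrease the objective. We may thus take $f=c\|\zeta\|^2$. With $u=1/(c\rho)$, the objective is $c\rho k\Psi_{k+2}(u)+1-\Psi_k(u)-ck$. It is concave in $c$, with derivative $\rho k\Psi_{k+2}(u)-k$. This gives the first formula. The second holds because the two normal densities cross at $\|x\|^2=\rho q$.
\end{proof}

\subsubsection{A scale-free reduction}

\begin{lem}\label{lem:reduce}
Fix an integer $d_0\ge1$ and $\alpha\in(0,1]$. A deterministic polynomial-time procedure maps vectors $u_1,\dots,u_n$ in a Euclidean space to a subspace $\Ec$, of dimension bounded in terms of $d_0$ and $\alpha$, with the following property. Suppose that $\sigma>0$ and $G\subset\{1,\dots,n\}$ satisfy
\[
|G|\ge3\alpha n/4,\qquad \lambda_{d_0+1}\Big(\frac1n\sum_{i\in G}u_iu_i'\Big)\le\sigma^2 .
\]
Then some $G_1\subset G$ with $|G_1|\ge\alpha n/2$ satisfies $\frac1n\sum_{i\in G_1}\ip{v}{u_i}^2\le48\sigma^2/\alpha$ for every unit vector $v\perp\Ec$.
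\end{lem}

\begin{proof}
Let $\beta=\alpha/24$ and $q=\lceil d_0/\beta\rceil$. If the space has dimension at most $q$, return the whole space. Otherwise, start with weights $w_i=1$. Let $(\kappa_a,e_a)$ be the eigenpairs of $\frac1n\sum_iw_iu_iu_i'$, in decreasing order. If $\kappa_q=0$, stop. If not, put
\[
\pi_i=\sum_{a\le q}\frac{\ip{e_a}{u_i}^2}{\kappa_a},\qquad
w_i\leftarrow w_i\Big(1-\frac{\pi_i}{\max_{j:w_j>0}\pi_j}\Big),
\]
and repeat. Each update sets a weight to zero, so there are at most $n$ updates. Group the iterates by the value of $\lfloor\sum_iw_i/(\beta n)\rfloor$. Let $\Ec$ be spanned by the vectors $e_1,\dots,e_q$ of the last iterate of every group.

At each update, $\frac1n\sum_iw_i\pi_i=q$. Let $M$ have columns $e_a/\sqrt{\kappa_a}$ for $a\le q$. The matrix $M'(\frac1n\sum_Gw_iu_iu_i')M$ is at most $I_q$, and all but $d_0$ of its eigenvalues are at most $\sigma^2/\kappa_q$. Its trace therefore satisfies
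\[
\frac1n\sum_{i\in G}w_i\pi_i\le d_0+q\sigma^2/\kappa_q .
\]
So while $\kappa_q>\sigma^2/\beta$, at most a fraction $2\beta$ of the removed weight comes from $G$.

Consider the first iterate with $\kappa_q\le\sigma^2/\beta$, and then the last iterate of its group. At the latter, $G$ has lost weight at most $2\beta n+\beta n$. Also $\kappa_q\le\sigma^2/\beta$ still holds, because the weights only decrease. The set $G_1=\{i\in G:w_i\ge1/2\}$ omits at most $6\beta n=\alpha n/4$ elements of $G$. For a unit vector $v\perp\Ec$, it satisfies $\frac1n\sum_{G_1}\ip v{u_i}^2\le2\kappa_q\le48\sigma^2/\alpha$.
\end{proof}

\subsection{Technical details in Section~\ref{sec:acc}}

\subsubsection{Hermite identities and uniform laws}

Let $\Sym$ denote symmetrization. Comparing coefficients in \eqref{eq:gen} gives the standard identities
\begin{align}
A^{\otimes q}H_q(y;S)&=H_q(Ay;ASA'),\label{eq:H1}\\
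H_q(y;S)&=\sum_{j\le q/2}\frac{q!}{2^jj!(q-2j)!}\,\Sym\big[H_{q-2j}(y;\tilde S)\otimes(\tilde S-S)^{\otimes j}\big],\label{eq:H2}\\
H_q(y;S)&=E H_q(y+\xi;I)\qquad\text{if } S\preceq I \text{ and } \xi\sim N(0,I-S),\label{eq:H3}\\
H_{2s}(z;I)&=\sum_{j\le s}(-1)^jj!\binom sj^2\Sym\big[H_{s-j}(z;I)^{\otimes2}\otimes I^{\otimes j}\big].\label{eq:H4}
\end{align}
Under $z\sim N(0,I)$, the tensors $H_q(z;I)$ of different orders are orthogonal, and $E\ip B{H_q(z;I)}^2=q!\|B\|_F^2$ for symmetric $B$.

Let $B$ be symmetric of order $2s$. Contracting two of its indices with a symmetric matrix $\Delta$ gives a symmetric tensor $B[\Delta]$, and
\begin{equation}\label{eq:contract}
\|B[\Delta]\|_F\le\|\Delta\|_F\|B\|_F,\qquad\|B[\Delta]\|_*\le\|\Delta\|\,\|B\|_*.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. For the second, symmetry lets us contract one row index and one column index of the square unfolding. Then $\ip{B[\Delta]}{M}=\ip B{\Delta\otimes M}$, where the Kronecker product has operator norm $\|\Delta\|\|M\|$.

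Let $\psi(z)\in\Rb^N$ list an orthonormal basis, under $N(0,I_p)$, of the polynomials of degree at most $\bar\ell$. Then $N\le(p+1)^{\bar\ell}$. For $q\le\bar\ell$, the tensor $H_q(z;I)$ is the image of $\psi(z)$ under a linear map of norm $\sqrt{q!}$. Hence, for $s\le\bar\ell$, \eqref{eq:H4} and \eqref{eq:contract} give
\begin{equation}\label{eq:gram}
\ip B{H_{2s}(z;I)}=\psi(z)'M\psi(z)\quad\text{for a symmetric $M$ with } \|M\|_*\le C_s\|B\|_* .
\end{equation}

Let $z_1,\dots,z_n$ be the Gaussian vectors that generate $X_0$, and let $E_n$ denote the average over them. Call a class of $[0,1]$-valued functions $h$ \emph{simple} if it has $O(p)$ real parameters, and the condition $h(z)>u$ is a fixed Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$.

\begin{lem}\label{lem:unif}
Let $n/p^{\bar\ell}\to\infty$, and fix finitely many simple classes. The following hold with probability tending to one, where $c,C>0$ depend only on $\alpha$.
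\begin{enumerate}
\item[(a)] $|E_nh-Eh|=o(1)$ uniformly over the simple classes.
\item[(b)] $E_nzz'\preceq2I$, and $\frac1n\sum_{i\in G}z_iz_i'\succeq cI$ for every $G$ with $|G|\ge\alpha n/2$.
\item[(c)] $(E_n|h|^{1/2})^2\le2(Eh^2)^{1/4}+o(1)$, uniformly over $h=\psi'M\psi$ with $M$ symmetric and $\|M\|_*\le1$.
\item[(d)] Some $G_2$ with $|G_2|\ge(1-\alpha/8)n$ satisfies $\frac1n\sum_{i\in G_2}\psi(z_i)\psi(z_i)'\preceq CI$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The sets $\{h>u\}$ form a class of VC dimension $O(p)$ \citep{gj}. Their empirical and true probabilities therefore differ by $O(\sqrt{p/n})$ in expected supremum \citep[Section 8.3]{vershynin}. Integrate over $u\in[0,1]$.

(b) The first bound is standard Gaussian covariance estimation. By (a), there is $c_0>0$ such that, for every unit vector $v$, at most $\alpha n/4$ indices have $|v'z_i|<c_0$. This gives the second bound with $c=\alpha c_0^2/4$.

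(c) For $M\succeq0$ with $\tr M\le1$, put $a_M=\|M^{1/2}\psi\|$. With $\xi\sim N(0,I_N)$, we have
\[
a_M=\sqrt{\pi/2}\,E_\xi|\ip{M^{1/2}\xi}{\psi}|,\qquad E\|M^{1/2}\xi\|\le1 .
\]
The Rademacher complexity of $\{a_M\}$ is thus at most $\sqrt{\pi/2}$ times that of $\{|\ip v\psi|:\|v\|\le1\}$. By the contraction principle \citep[Theorem 4.12]{lt}, it is $O(\sqrt{N/n})$. A second contraction gives the same bound for $\{|a_M-a_{\tilde M}|\}$. By symmetrization, $|E_n-E|=o(1)$ uniformly over both classes, with probability tending to one.

Now split a symmetric $M$ into its positive and negative parts, and let $a_\pm=a_{M_\pm}$. Then $|h|=|a_+-a_-|(a_++a_-)$, so
\[
(E_n|h|^{1/2})^2\le E_n|a_+-a_-|\cdot E_n(a_++a_-).
\]
It remains to note that $E(a_++a_-)\le\sqrt2$ and $E|a_+-a_-|\le E|h|^{1/2}\le(Eh^2)^{1/4}$.

(d) Let $\beta=\alpha/16$. The proof of (c) gives $E_na_M\le2$ for every $M\succeq0$ of trace one. So for each such $M$, at most $\beta n$ indices have $\psi(z_i)'M\psi(z_i)>4/\beta^2$. By the minimax theorem, a single $w\in[0,1]^n$ with $\sum_iw_i\ge(1-\beta)n$ satisfies $\frac1n\sum_iw_i\psi(z_i)'M\psi(z_i)\le4/\beta^2$ for all these $M$. Take $G_2=\{i:w_i\ge1/2\}$.
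\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

\begin{proof}
The constants are chosen in the order $L$, $m$, $D_0$. The letters $c$, $C$ and $K$ denote positive constants that may depend on $(d,\Gamma,\epsilon,\ell)$, but not on $m$ or $D_0$. Rescale $\Sigma$ so that $\lambda_{d+1}=1$.

We work on the event of Lemma~\ref{lem:unif}, for the simple classes that appear below. This event does not depend on the adversary. In each use of part (a), all data-dependent objects are parameters of the class. Expectations are then taken over a fresh $z$, with those objects held fixed.

\medskip\noindent\emph{Part 1: the loop stops.}
The set $\Ic$ does not change while a batch is being filled. By concavity of $u\mapsto u\wedge1$, a full batch satisfies
\[
b+2\delta\le\frac1n\sum_{i\in\Ic}\big(\bar\tau(y_i)\wedge1\big)\le b+\delta+\frac1n\big|\{i\in\Ic:\bar\tau(y_i)>b+\delta\}\big|.
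\]
Each deletion thus removes at least $\delta n$ indices. So there are at most $1/\delta$ deletions, and the loop stops after at most $m(1+1/\delta)$ probes. Since $\|B_s\|_F\le\Lambda$, each tensor contributes at most $km^2\Lambda^4$ vectors. There are at most $2/\alpha$ candidates. This proves the claims on dimension and running time.

Suppose now that \eqref{eq:main} fails. Then there is an orthonormal frame $U_0\in\Rb^{p\times k}$ with
\begin{equation}\label{eq:fail}
U_0\perp\hW,\qquad U_0'\Sigma U_0\succeq\Gamma.
\end{equation}
We will show that some run of the loop never stops, which contradicts Part 1.

\medskip\noindent\emph{Part 2: Step 1 removes the large eigenvalues.}
Let $T_0=\tr\Sigma$ and $a\in(0,1)$. The Gaussian small-ball bound gives $P(z'\Sigma z<aT_0)\le\sqrt{ea}$, and Markov's inequality gives $P(z'\Sigma z>T_0/a)\le a$. For small $a=a(\alpha)$, the set $G$ of clean indices with $aT_0\le z_i'\Sigma z_i\le T_0/a$ therefore has at least $3\alpha n/4$ elements.

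The normalized rows $u_i$ satisfy $\frac1n\sum_Gu_iu_i'\preceq2\Sigma/(aT_0)$. So Lemma~\ref{lem:reduce} applies with $\sigma^2=2/(aT_0)$. For a unit vector $v\perp\Wc_1$, Lemma~\ref{lem:unif}(b) then gives
\[
c\,v'\Sigma v\le\frac1n\sum_{i\in G_1}(v'\Sigma^{1/2}z_i)^2\le\frac{T_0}{a}\cdot\frac{48\sigma^2}{\alpha}=\frac{96}{\alpha a^2}.
\]
Hence $v'\Sigma v\le L$ for a constant $L=L(\alpha)\ge1$. Put
\[
A=\Pi_{\Wc_1}^\perp\Sigma^{1/2},\qquad\Sigma_1=AA',\qquad T=\tr\Sigma_1,\qquad g_i=Az_i.
\]
Then $\|\Sigma_1\|\le L$, $\lambda_{d+1}(\Sigma_1)\le1$ and $\|\Sigma_1\|_F^2\le LT$. By \eqref{eq:fail}, $1\le T\le Lp$. Clean rows have $y_i=g_i/\|g_i\|$.

\medskip\noindent\emph{Part 3: Step 2 forces $T$ to be large.}
Since $\frac1n\sum_i\|g_i\|^2\le2T$, at least $\alpha n/2$ clean indices have $\|g_i\|^2\le4T/\alpha$. Let $u$ be a column of $U_0$. The matrix in Step 2 has trace at most one, so
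\[
\frac1{D_0}\ge\frac1n\sum_i(u'y_i)^2\ge\frac{\alpha}{4T}\,c\,u'\Sigma u\ge\frac{\alpha c}{4T}.
\]
We can thus make $T$ exceed any given constant by the choice of $D_0$.

Let $C_1=\sqrt{8L}/\delta$, and call $i$ \emph{regular} if $\big|\|g_i\|^2-T\big|\le C_1\sqrt T$. The variance of $\|Az\|^2$ is at most $2LT$. By Chebyshev's inequality and Lemma~\ref{lem:unif}(a), at most $\delta^2n/2$ indices are irregular. Here the parameters of the class are $T$, the threshold, and an orthonormal basis of $\Wc_1$. Once $T\ge4C_1^2$, every clean regular index satisfies
\begin{equation}\label{eq:regular}
\sqrt T\,y_i=c_ig_i,\qquad c_i>0,\qquad c_i^2=1+\omega_i/\sqrt T\le2,\qquad|\omega_i|\le2C_1 .
\end{equation}

\medskip\noindent\emph{Part 4: Step 3 finds a good candidate.}
Let $2\le\ell<\infty$, and put $\mu=\Sigma_1/T$. Let $G$ now consist of the clean regular indices in the set $G_2$ of Lemma~\ref{lem:unif}(d). Since $6\delta\le\alpha$ by \eqref{eq:margin}, we have $|G|\ge3\alpha n/4$. For $i\in G$,
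\[
T(y_iy_i'-\mu)=c_i^2A(z_iz_i'-I)A'+\omega_i\Sigma_1/\sqrt T.
\]
By Lemma~\ref{lem:unif}(d), every symmetric matrix $M$ therefore satisfies
\begin{equation}\label{eq:cov}
\frac1n\sum_{i\in G}\ip M{y_iy_i'-\mu}^2\le C\|M\|_F^2/T^2.
\end{equation}
Restricting to $M\perp\mu$ shows that Lemma~\ref{lem:reduce} applies with $d_0=1$ and $\sigma^2=C/T^2$. Let $\Ec$ be its output. Combining its conclusion with \eqref{eq:cov} for $M=\Pi_{\Ec}^\perp\mu$ gives $\|\Pi_{\Ec}^\perp\mu\|_F\le C/T$.

Next, sum \eqref{eq:cov} over an orthonormal basis of $\Ec$ and use Markov's inequality. At least $\alpha n/2$ of the projected points then lie within some $r_0\le C/T$ of $\mu$. One of the balls in Step 3 must contain such a point. The first ball that does has radius at most $2r_0$, by minimality. Its center $S$ is within $3r_0$ of $\mu$, so
\begin{equation}\label{eq:S}
\|TS-\Sigma_1\|_F\le K .
\end{equation}
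From now on we consider the run of the loop for this $S$. By Weyl's inequality, $\lambda_{D_0+1}(TS)\le1+K/\sqrt{D_0-d+1}$. The $D_0$ leading eigenvectors of $S$ lie in $\hW$. So for large $D_0$,
\begin{equation}\label{eq:Ssmall}
U_0'(TS)U_0\preceq(1+\nu)I .
\end{equation}

\medskip\noindent\emph{Part 5: deletions spare the clean rows.}
We claim that a batch whose scales $t_1,\dots,t_m$ are all at most $T$ deletes at most $\delta^2n$ clean indices. It suffices to bound the number of deleted clean regular indices by $\delta^2n/2$. Let $B_{s,j}$ be the tensors of the $j$th probe, and put $\bar B_s=\frac1m\sum_j(t_j/T)^sB_{s,j}$. The constraints in Step 4(i) give
\begin{equation}\label{eq:spread}
\|\bar B_s\|_*\le\Lambda,\qquad\|\bar B_s\|_F^2\le(\Lambda^2+1)/m .
\end{equation}

\emph{Case $2\le\ell<\infty$.} By \eqref{eq:H1}, a clean regular index has
\begin{equation}\label{eq:score}
\bar\tau(y_i)-b=\sum_s\ip{\bar B_s}{H_{2s}(c_ig_i;TS)} .
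\end{equation}
Apply \eqref{eq:H2} with $\tilde S=c_i^2\Sigma_1$. We have $H_q(c_ig_i;\tilde S)=c_i^qA^{\otimes q}H_q(z_i;I)$, and
\[
\tilde S-TS=\Delta_1+\omega_i\Delta_2,\qquad\Delta_1=\Sigma_1-TS,\qquad\Delta_2=\Sigma_1/\sqrt T .
\]
Here $\|\Delta_1\|_F\le K$ and $\|\Delta_2\|_F\le\sqrt L$. Expand the tensor powers and use \eqref{eq:regular}. The right side of \eqref{eq:score} is then at most $C\sum_h|h(z_i)|$, where the sum has a bounded number of terms. Each term is a polynomial $h(z)=\ip B{H_{2q}(z;I)}$, with $0\le q\le\ell$, that does not depend on $i$. The tensor $B$ is obtained from some $\bar B_s$ by contracting pairs of indices with $\Delta_1$ or $\Delta_2$, and applying $A'$ to the remaining indices.

By \eqref{eq:contract} and \eqref{eq:spread}, $\|B\|_*\le C$ and $Eh^2\le C/m$. Therefore \eqref{eq:gram} and Lemma~\ref{lem:unif}(c) give $E_n|h|^{1/2}\le Cm^{-1/8}+o(1)$. By Markov's inequality, the right side of \eqref{eq:score} exceeds $\delta$ for at most $(Cm^{-1/8}+o(1))n$ clean regular indices. This is at most $\delta^2n/2$ for large $m$.

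\emph{Case $\ell=1$.} Let $\Sigma^\circ$ be $\Sigma_1$ with its eigenvalues capped at one. Then $\|\Sigma_1-\Sigma^\circ\|_F\le L\sqrt d$ and $\ip{\bar B_1}{\Sigma^\circ}\le\tr\bar B_1\le b$. Hence
\[
\bar\tau(y_i)-b\le\ip{\bar B_1}{H_2(c_ig_i;\Sigma^\circ)} .
\]
The previous argument applies with $\Sigma^\circ$ in place of $TS$.

\emph{Case $\ell=\infty$.} Here $\bar\tau(y_i)=\Phi(c_ig_i)$, where $\Phi(g)=\frac1m\sum_jf(\sqrt{t_j/T}\,U_j'g)$. The function $f$ is Lipschitz and constant outside a bounded set. So $|\Phi(c_ig_i)-\Phi(g_i)|\le C|c_i-1|\le\delta/2$ for large $D_0$. By the Cauchy--Schwarz inequality and \eqref{eq:spread}, $\Phi$ has Lipschitz constant at most $C\|\bar B_1\|^{1/2}\le Cm^{-1/4}$.

In distribution, $Az=g^\circ+g^\bullet$, with $g^\circ\sim N(0,\Sigma^\circ)$ and $E\|g^\bullet\|^2\le dL$. Each vector $\sqrt{t_j/T}\,U_j'g^\circ$ has covariance at most $I_k$, and the sublevel sets of $f$ are symmetric and convex. Decreasing the covariance does not decrease the Gaussian measure of such sets \citep{anderson}, so $E\Phi(g^\circ)\le b$. The Gaussian Poincar\'e inequality now gives $E(\Phi(Az)-b)_+^2\le Cm^{-1/2}$. The indicators of the events $\{\Phi(Az)>b+\delta/2\}$ form a simple class, since $m$ is fixed. So at most $(Cm^{-1/2}+o(1))n$ indices satisfy this inequality, which proves the claim for large $m$.

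\medskip\noindent\emph{Part 6: the missing frame supplies a probe.}
Choose a scale $t_*$ of Step 4 with $(1+\nu)^{-2}\le t_*/T\le(1+\nu)^{-1}$. By \eqref{eq:fail},
\[
\Sigma_*:=(t_*/T)\,U_0'\Sigma_1U_0\succeq\Gamma_0 .
\]
If $\ell\in\{1,\infty\}$, put $R=\Gamma_0^{1/2}\Sigma_*^{-1/2}$ and $\xi=0$. If $2\le\ell<\infty$, then $S_*:=t_*U_0'SU_0\preceq I$ by \eqref{eq:Ssmall}, so $\Sigma_*-S_*\succeq\Gamma_0-I\succ0$. In this case put
\[
R=(\Gamma_0-I)^{1/2}(\Sigma_*-S_*)^{-1/2},\qquad\xi\sim N(0,I-RS_*R').
\]
In all cases $\|R\|\le1$. In particular $RS_*R'\preceq I$, so $\xi$ is well defined.

Let $U=U_0R'$ and $B_s=U^{\otimes2s}F_s$. Since $\|U\|\le1$, this is a probe at scale $t_*$. Its score is
\[
\tau(y)=\tilde f(\sqrt{t_*}\,U'y)\ge0,\qquad\tilde f(v):=Ef(v+\xi).
\]
For $\ell\in\{1,\infty\}$ this is immediate, and otherwise it follows from \eqref{eq:H1} and \eqref{eq:H3}.

The vector $w=\sqrt{t_*/T}\,U'Az$ has covariance $R\Sigma_*R'$. By the choice of $R$, we have $w+\xi\sim N(0,\Gamma_0)$ for independent $\xi$. Jensen's inequality and \eqref{eq:margin} give
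\[
E[\tilde f(w)\wedge1]\ge E[f(w+\xi)\wedge1]\ge b+\epsilon+6\delta .
\]
The score at $Az/\|Az\|$ is $\tilde f(w\sqrt T/\|Az\|)$. The covariances of $w$ and $\xi$ are bounded by constants, the latter by \eqref{eq:S}. So $\tilde f$ is Lipschitz on each bounded set, with a constant free of $T$. Also, $\|Az\|^2/T$ has mean one and variance at most $2L/T$. For large $D_0$, the factor $\sqrt T/\|Az\|$ thus lowers the expectation by at most $\delta$.

The functions $z\mapsto\tau(Az/\|Az\|)\wedge1$ form a simple class. Its parameters are $\sqrt{t_*}\,U$, a basis of $\Wc_1$, and the coefficients of $\tilde f$. The inequalities become polynomial after clearing denominators, because only even powers of $\|Az\|$ occur. Hence
\begin{equation}\label{eq:complete}
\frac1n\sum_{i=1}^n\big(\tau(g_i/\|g_i\|)\wedge1\big)\ge b+\epsilon+4\delta .
\end{equation}

This probe also satisfies the constraints of Step 4(i) at all times. Indeed, the $p\times p^{2s-1}$ unfolding of $B_s$ has rank at most $k$ and Frobenius norm at most $\Lambda$. So its nuclear norm is at most $\sqrt k\Lambda$. Its columns lie in $\hW^\perp$. For any accepted probe, the same unfolding of $\tilde B_s$ has operator norm at most $1/(m\sqrt k\Lambda)$ after multiplication by $\Pi_{\hW}^\perp$. Thus $\ip{B_s}{\tilde B_s}\le1/m$.

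\medskip\noindent\emph{Part 7: conclusion.}
We show by induction that every pass through the loop accepts a probe of scale at most $t_*$. Suppose this has held so far. Since $t_*\le T$, Parts 1 and 5 show that at most $\delta n$ clean indices have been deleted. At most $\epsilon n$ rows were replaced, and the probe of Part 6 has $\tau\wedge1\in[0,1]$. By \eqref{eq:complete}, its objective \eqref{eq:obj} is at least $b+3\delta$. The value found at scale $t_*$ is then at least $b+2\delta$, so a probe of scale at most $t_*$ is accepted. The loop therefore never stops. This contradicts Part 1 and proves \eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:angle}}

\begin{proof}
Write $\Pi^\perp=\Pi_{\hW}^\perp$, and suppose that $\sin^2\theta_{d-k+1}\ge\eta$. Then $\|\Pi^\perp v\|^2\ge\eta\|v\|^2$ on a $k$-dimensional subspace of $\Vc_d$. For $j\le k$, this subspace meets $\Vc_{d-k+j}$ in dimension at least $j$. For $v=\Sigma^{1/2}a$ in the intersection,
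\[
\|\Pi^\perp\Sigma^{1/2}a\|^2\ge\eta\,a'\Sigma a\ge\eta\lambda_{d-k+j}\|a\|^2 .
\]
Hence $\lambda_j(\Pi^\perp\Sigma\Pi^\perp)\ge\gamma_j\lambda_{d+1}$ for every $j\le k$, contrary to \eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
If $\Wc$ is independent of $U$ and has dimension $o(p)$, then
\begin{equation}\label{eq:indep}
E\|\Pi_{\Wc}U\|_F^2\le k\,E[\dim\Wc]/(p-d+k)\to0 .
\end{equation}
For (a), take $Q=N(0,I_k)$. With probability tending to one, the contaminated data equal a sample from $P_0$ that is independent of $U$. So \eqref{eq:indep} proves the claim.

For (b), take $Q$ from Proposition~\ref{prop:eps}(a). Its density relative to $N(0,I_k)$ is bounded. By moment matching,
\[
\Lc_U(x):=\frac{dP_U}{dP_0}(x)-1=\sum_{q\ge2\ell+2}\ip{M_q}{H_q(U'x;I)},\qquad\sum_qq!\|M_q\|_F^2<\infty .
\]
For an independent copy $\tilde U$ of $U$, the inner product in $L^2(P_0)$ satisfies
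\[
|\ip{\Lc_U}{\Lc_{\tilde U}}|=\Big|\sum_qq!\ip{M_q}{(U'\tilde U)^{\otimes q}M_q}\Big|\le C\|U'\tilde U\|^{2\ell+2}.
\]
Each entry of $U'\tilde U$ is distributed as a coordinate of a uniform unit vector. So $E\|U'\tilde U\|^{2j}\le(Cj/p)^j$ for all $j\ge1$. Consequently, for $1\le j\le J$,
\begin{equation}\label{eq:moment}
\|E_U\Lc_U^{\otimes j}\|^2=E\ip{\Lc_U}{\Lc_{\tilde U}}^j\le(\omega/n)^j,\qquad\omega:=n(CJ/p)^{\ell+1}\to0 .
\end{equation}

(i) Fix a query $h$, with mean $\mu_0$ under $P_0$ and mean $\mu_U$ under $P_U$. Put $\Delta=\mu_U-\mu_0=\ip{h-\mu_0}{\Lc_U}$. By the Cauchy--Schwarz inequality and \eqref{eq:moment},
\[
E_U\Delta^J=\ip{(h-\mu_0)^{\otimes J}}{E_U\Lc_U^{\otimes J}}\le\big(\mu_0(1-\mu_0)\,\omega/n\big)^{J/2}.
\]
So, except with probability at most $(2\omega)^{J/2}$,
\[
2n\Delta^2\le\mu_0(1-\mu_0)\le\mu_U(1-\mu_U)+|\Delta| .
\]
In that case $n\Delta^2\le\mu_U(1-\mu_U)$ or $n|\Delta|\le1$, so $\mu_0$ is a valid answer.

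Let the oracle answer $\mu_0$ whenever this is valid. Condition on the random choices of the algorithm, and consider the queries it makes when every answer is the mean under $P_0$. All these answers are valid, except with probability at most $e^J(2\omega)^{J/2}\to0$. The output then coincides with a subspace that is independent of $U$, and \eqref{eq:indep} applies.

(ii) The likelihood ratio of the whole sample is $\sum_GE_U\prod_{i\in G}\Lc_U(x_i)$, summed over $G\subset\{1,\dots,n\}$. The summands are orthogonal under $P_0^{\otimes n}$. Those with $|G|>J$ are orthogonal to $h$. By the Cauchy--Schwarz inequality and \eqref{eq:moment}, the squared difference of means is at most
\[
\mathrm{Var}_{P_0^{\otimes n}}(h)\sum_{j=1}^J\binom nj\Big(\frac\omega n\Big)^j\le(e^\omega-1)\,\mathrm{Var}_{P_0^{\otimes n}}(h).\qedhere
\]
\end{proof}

\subsection{Technical details in Section~\ref{sec:rob}}

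\subsubsection{Proof of Theorem~\ref{thm:bp}}

\begin{proof}
We first prove the lower bounds on the breakdown points in (a) and (b). Let $\ell\le\infty$ and $\epsilon<\epsilon_\ell(\Gamma)$. The function $\epsilon_\ell$ is a supremum of continuous functions of $\Gamma$. So there is $\eta<1$ with $\eta\Gamma\succ I$ and $\epsilon<\epsilon_\ell(\eta\Gamma)$. Construct $\hW$ for $\eta\Gamma$, and enlarge it to have dimension exactly $D\ge d$. By Theorem~\ref{thm:upper} and Corollary~\ref{cor:angle},
\[
\cos^2\theta_{d-k+1}(\Vc_d,\hW)>1-\eta
\]
with probability tending to one, uniformly over $\mathcal C(\Gamma)$ and over adversaries.

On this event, $\|\Pi_{\hW}v\|\ge\sqrt{1-\eta}\,\|v\|$ on a subspace of $\Vc_d$ of dimension $d-k+1$. Let $Y$ be an orthonormal basis of its image under $\Pi_{\hW}$. If $\hV$ is a uniformly random $d$-dimensional subspace of $\hW$, then
\[
\cos\theta_{d-k+1}(\Vc_d,\hV)\ge\sqrt{1-\eta}\;\sigma_{\min}(\Pi_{\hV}Y).
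\]
The last factor is positive almost surely, and its conditional law depends only on $(D,d,k)$. Hence $\bp_k(\hV)\ge\epsilon$.

For the upper bounds, note that $N(0,\Sigma_U)\in\mathcal C(\Gamma)$. The columns of $U$ span a $k$-dimensional subspace of $\Vc_d$, so $\cos\theta_{d-k+1}(\Vc_d,\hV)\le\|\Pi_{\hV}U\|$. Theorem~\ref{thm:lower} completes the proofs of (a) and (b).

For (c), sample from $N(0,\Sigma_U)$ with $U$ fixed. Since $\Sigma_U\succeq I$, each winsorized row $x_i^{(r)}$ satisfies
\[
r^{-2}x_i^{(r)}x_i^{(r)\prime}\preceq\Sigma_U^{1/2}z_iz_i'\Sigma_U^{1/2}/\|z_i\|^2 .
\]
The vectors $\sqrt p\,z_i/\|z_i\|$ are isotropic and subgaussian. So the average of the right side has norm at most $C/p$, with probability tending to one.

Fix $\epsilon>0$, and choose orthonormal vectors $w_1,\dots,w_d\perp\Vc_d$. For each $j$, replace $\lfloor\epsilon n/d\rfloor$ rows by $rw_j$. The winsorized covariance matrix, divided by $r^2$, becomes $a\sum_jw_jw_j'+M$, where $a\ge\epsilon/(2d)$ and $0\preceq M\preceq(C/p)I$. Let $\widehat V$ hold its $d$ leading eigenvectors, with eigenvalue matrix $\widehat\Lambda\succeq aI$. Let $V$ be an orthonormal basis of $\Vc_d$. Then $V'\widehat V=V'M\widehat V\widehat\Lambda^{-1}$, so
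\[
\cos\theta_1\le\frac{2dC}{\epsilon p}\to0 .
\]
Thus WPCA breaks down strongly at every $\epsilon>0$.
\end{proof}

\end{document}
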